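# THE DIVERSITY GAIN FROM INTERMEDIATE EXPLORATION PERSISTS AT SCALE: GUARANTEES AND OPTIMAL RATES FOR CO-ADAPTING USERS AND CREATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

When users and creators adapt to a recommender system, showing every creator equally often need not maximize the variety that users receive. Anonymous (2026) proved this for anchored dynamics under an ε-greedy policy, assuming a positive score gap and a negative derivative at uniform exposure. That result gives neither the size of the gain nor the best rate, and its certified range of rates vanishes as the population grows. We prove a lower bound on long-run recommendation diversity that holds at every rate and from every initial state, without a score gap or convergence. It implies the earlier diversity comparison. For large isotropic populations with heterogeneous responses, it gives a gain of constant size on a fixed interval of rates. With common weights on each side, we bound the worst-case diversity curve from above and below, and the bounds coincide under explicit conditions. In that case, for uniformly distributed creator radii, the best rate is 2/3 and it multiplies diversity by 4/3.

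## 1 Introduction

A recommender system changes the population it serves. Users drift toward what they are shown, and creators drift toward the people who see their work. More exploration therefore spreads exposure over a catalog whose variety it may also reduce.

Anonymous (2026) studies this tension with users and creators that remain attached to fixed anchors. The main result there, Theorem 4.3, assumes that each user has a unique best creator at the uniform equilibrium and that equilibrium recommendation diversity (RD) has a negative derivative at ε = 1. It concludes that some intermediate rate beats both uniform recommendation and nearly pure exploitation. The proof finds this rate in a neighborhood where all trajectories converge to one equilibrium. In that paper's experiments, the certified neighborhoods are narrower than $10^{-6}$, while the observed interior maxima lie between 0.35 and 0.90. We ask: how much diversity can a platform guarantee at a rate that stays away from one, and which rate guarantees the most?

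Uniqueness cannot answer this question, because we show that large populations can have many stable equilibria at every fixed intermediate rate. We instead bound RD along all trajectories, using two observations. Exploitation can move a few creators a long way, but it moves the average creator only in proportion to 1 − ε. A selected creator must also outscore all the creators that have barely moved.

These observations give a bound for every instance of the model (Theorem 4.1). The bound recovers the earlier comparison, quantifies it, and allows ties (Corollary 4.2). For large symmetric populations it gives a gain and a range of rates that do not shrink with population size (Theorem 4.3). This covers the synthetic input distributions of Anonymous (2026) in all four response regimes.

We then identify the worst-case diversity curve and its maximizer when weights are common on each side (Theorems 4.4 and 4.5). Two final results mark the limits of this description. In very high dimension, no fixed intermediate rate wins from every initial state. With very responsive creators, any fixed intermediate rate can win by an unbounded factor.

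## 2 Related Work

The model, the decomposition of RD, and the contraction argument for a fixed assignment come from Anonymous (2026). To our knowledge, its Theorem 4.3 is the strongest previous guarantee for intermediate exploration in this model. Anchored averaging goes back to Friedkin & Johnsen (1990). Schüepp et al. (2026) apply it to users and creators and prove convergence for fixed audiences.

Lin et al. (2024), whose RD metric we use, prove polarization in a model without anchors when every creator has positive recommendation probability. Hron et al. (2023) connect exploration to creator specialization with user preferences held fixed. On the user side, Rossi et al. (2022) analyze an anchored user facing an ε-greedy recommender, and De Pasquale et al. (2026) survey such feedback loops. Our equilibrium constructions use a mechanism familiar from that literature: exposure reinforces the choice that produced it.

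Our treatment of nonconvergent trajectories is an instance of the auxiliary-function method for bounding time averages (see Tobasco et al., 2018). That method uses the fact that the increments of a bounded function average to zero. We apply it to each creator's displacement and its square.

## 3 The Co-Adaptive Model

There are $M\ge1$ users and $N\ge2$ creators. Their states $u_j,c_i$ and anchors $a_j,b_i$ lie in the unit ball $\mathbb B\subset\mathbb R^d$. A bar denotes an average over users or over creators. Throughout, $\varepsilon\in(0,1]$ and $\delta=1-\varepsilon$.

User $j$ selects the creator $h_j$ that maximizes $u_j^\top c_i$, with ties going to the smallest index. Exposure is $p_{ij}=\delta\mathbf 1\{i=h_j\}+\varepsilon/N$, and the simultaneous updates are

$$
\begin{aligned}
u_j(t+1)&=(1-\kappa_j-\eta_j)u_j+\kappa_ja_j+\eta_j\mu_j, &\mu_j&=\delta c_{h_j}+\varepsilon\bar c,\\
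c_i(t+1)&=(1-\lambda_i-\xi_i)c_i+\lambda_ib_i+\xi_im_i, &m_i&=\frac{\sum_jp_{ij}u_j}{\sum_jp_{ij}}.
\end{aligned}\tag{1}
$$

All weights are nonnegative, and the smallest of the anchor weights $\kappa_j,\lambda_i$ is $\underline\alpha>0$. We write
$$r_j=\frac{\eta_j}{\kappa_j+\eta_j},\qquad \omega_i=\lambda_i+\xi_i,\qquad s_i=\frac{\xi_i}{\omega_i}.$$
Recommendation diversity is $\mathrm{RD}=M^{-1}\sum_{j,i}p_{ij}\|c_i-\mu_j\|^2$.

We use three facts from Anonymous (2026, equations (8) and (12), Lemma B.1, Proposition B.2). First, at every state,

$$
\mathrm{RD}=\varepsilon V_{\rm all}+\varepsilon\delta V_{\rm top}<4\varepsilon,\qquad
V_{\rm all}=\frac1N\sum_i\|c_i-\bar c\|^2,\quad V_{\rm top}=\frac1M\sum_j\|c_{h_j}-\bar c\|^2.\tag{2}
$$

Second, with the selections held fixed, the update contracts the largest distance between corresponding agents by a factor $1-\underline\alpha$. Third, if every user strictly prefers their assigned creator at the resulting fixed point, that point is a locally stable equilibrium of (1).

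At $\varepsilon=1$, every trajectory converges to the solution of
$$u_j^*=(1-r_j)a_j+r_j\bar c^*,\qquad c_i^*=(1-s_i)b_i+s_i\bar u^*.\tag{3}$$
Set $x_i=c_i^*-\bar c^*$ and $v_j=u_j^*-\bar u^*$. Uniform recommendation then has long-run diversity $V=N^{-1}\sum_i\|x_i\|^2$. We compare it with the *guaranteed diversity*

$$\underline{\mathrm{RD}}(\varepsilon)=\inf_{\text{initial states}}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathrm{RD}(t).$$

This equals equilibrium RD whenever a globally attracting equilibrium exists. By (2), a rate with $\underline{\mathrm{RD}}(\varepsilon)>V$ also beats every rate below $\underline{\mathrm{RD}}(\varepsilon)/4$, in any state. It therefore suffices to compare with $V$.

## 4 Guaranteed Recommendation Diversity

We first give a bound for arbitrary weights and anchors. We then determine the best rate for isotropic populations and examine where that answer stops applying. Proofs are in Appendix A.

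### 4.1 A bound at every exploration rate

Define
$$\chi=\frac{\max_i\omega_i}{\min_i\omega_i},\qquad K=\frac{4\chi}{1-\bar r\bar s},\qquad q=\frac{2}{N(1-\bar r\bar s)}\sum_is_ix_i.$$
Suppose creator $i$ has been displaced by a vector $y$ through its own audience, and receives a share $\theta$ of its exposure from exploitation. We value its selection by user $j$ at

$$\Phi_{ji}(y,\theta)=\|x_i+y\|^2-V+r_jq^\top(x_i+y)+s_i(1-\theta)(2x_i+y+\bar rq)^\top v_j.\tag{4}$$

Competition restricts which selections can occur. Let $T_j(n)$ be the mean of the $n$ largest values of $(u_j^*)^\top x_k$, and put
$$S_j(\delta)=\max_{1\le n\le N}\Big\{T_j(n)-5K\delta\frac Nn\Big\},\qquad \Theta=\min\{1,N\delta\}.$$
Call $(i,y,\theta)$ *feasible for $j$* if $\|y\|\le2\Theta$, $0\le\theta\le\Theta$, and $(u_j^*)^\top(x_i+y)\ge S_j(\delta)$. Finally, let
$$\Gamma(\delta)=\frac1M\sum_j\min_{(i,y,\theta)\text{ feasible for }j}\Phi_{ji}(y,\theta).$$
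The feasible sets are nonempty, compact, and increasing in $\delta$, so $\Gamma$ is nonincreasing. Since (4) is affine in $\theta$, computing $\Gamma$ requires only minimizing convex quadratics over a ball intersected with a half-space.

**Theorem 4.1** (Diversity without convergence)**.** *For every instance and every $\varepsilon=1-\delta\in(0,1)$,*
$$\underline{\mathrm{RD}}(\varepsilon)\ \ge\ V+\delta\,\Gamma(\delta)-10K^2\delta^2.\tag{5}$$

The remainder involves no population size, dimension, or score gap. To compare with the earlier theorem, let $\beta(\tau)$ be the fraction of users for whom some creator's score at the uniform equilibrium falls short of the best score by an amount in $(0,\tau]$. Exact ties do not count toward $\beta$.

**Corollary 4.2** (An explicit gain, with ties allowed)**.** *Suppose $\Gamma(0)>0$. Then $\underline{\mathrm{RD}}(1-\delta)\ge V+\delta\Gamma(0)/2$ whenever*
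$$(6KN+10K^2)\delta+7K\beta(6KN\delta)\le\Gamma(0)/2,$$
*and this condition holds for all small $\delta>0$. If each user has a unique best creator at the uniform equilibrium, then $-\Gamma(0)$ is the left derivative of equilibrium RD at $\varepsilon=1$.*

Together with (2), the corollary gives both inequalities of Anonymous (2026, Theorem 4.3) under weaker hypotheses. Near ties matter only through the fraction of users they affect. The corollary uses only $n=1$ in $S_j$. Taking $n$ proportional to $N$ removes the dependence on catalog size as well.

For the next result, fix $d$ and sample users and creators independently from two fixed laws, with each agent's anchor independent of its weights. Assume that $\mathbb Ea=0$, that $a\ne0$ almost surely, that $b$ and $-b$ have the same law, and that $\omega$ is bounded away from zero. Let $\mathcal S$ be the support of $(1-s)b$, and define
$$H(u)=\max_{x\in\mathcal S}u^\top x,\qquad V_\infty=\mathbb E\|(1-s)b\|^2,\qquad \Lambda=\mathbb E\big[H(a/\|a\|)^2\big]-V_\infty.$$

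**Theorem 4.3** (A gain independent of population size)**.** *For every $\Lambda'<\Lambda$ there is $\delta_0>0$ such that, with probability tending to one as $M,N\to\infty$ at any relative speed,*
$$\underline{\mathrm{RD}}(1-\delta)\ge V+\Lambda'\delta\qquad\text{for all }0<\delta\le\delta_0.$$

If creator anchors are isotropic, then $H$ equals the largest norm in $\mathcal S$ on every unit vector. Hence $\Lambda>0$ whenever $\|b\|$ is not constant. Intermediate exploration then wins by a constant amount from every initial state, for every distribution of response strengths.

### 4.2 The best exploration rate

Now let all users share their weights and all creators share theirs, with $0<r,s<1$. Write $R=1-s$, and let $a_{\min}\ge0$ be a lower bound on the norms of the user anchors. Define

$$
\begin{gathered}
D=\frac{1-r+2r\delta R}{1-2rs\delta},\qquad A=\frac{r\delta\,[R+(1+\varepsilon)sD]}{1-rs},\qquad B=s(D+A),\\
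\ell=[(1-r)a_{\min}-A]_+,\qquad \mathcal E=\big[(1+\delta)A-(\varepsilon-B/R)\ell\big]_+.
\end{gathered}\tag{6}
$$

Here $D$ bounds the spread of users, $A$ bounds their drift, and $B$ bounds the pull of an audience on a creator. We require this pull to be weaker than that of the anchor:
$$2rs\delta<1,\qquad B\le\varepsilon R.\tag{7}$$

Call the anchors *generic* if they are linearly independent over the countable field generated by $\varepsilon$ and the update weights. Independent anchors with atomless laws are generic almost surely. This condition serves only to exclude user vectors that are exactly zero.

**Theorem 4.4** (A guarantee far from uniform exposure)**.** *Let $\varepsilon\in(0,1)$ satisfy (7), and let $\tau\in(0,1]$. Suppose the anchors are generic, $\|\bar a\|,\|\bar b\|\le\tau$, and every unit vector is within $\tau$ of a creator anchor. Then every trajectory satisfies*
$$\liminf_{t\to\infty}\mathrm{RD}(t)\ \ge\ \varepsilon V+\varepsilon\delta R^2-4\varepsilon\delta sR\,\mathcal E-C\tau,$$
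*where $C$ depends only on $r,s,\varepsilon$.*

A selected creator is extreme in the direction of each user who selects it. Under (7), those users cannot drag it inward except through their common drift. The catalog therefore keeps its reach in every direction, however often selections change.

To obtain a matching upper bound, fix $d$ and sample anchors independently from two atomless, orthogonally invariant laws. Assume that the creator law has support $\mathbb B$. Put $\sigma^2=\mathbb E\|b\|^2\in(0,1)$ and
$$P(\varepsilon)=R^2\varepsilon(\sigma^2+1-\varepsilon).$$
Below, $M,N\to\infty$ and $o(1)$ denotes convergence to zero in probability. In particular, $V=P(1)+o(1)$.

**Theorem 4.5** (The worst-case diversity curve)**.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $s(1-r)\mathbb E\|a\|\le(2-rs)R$, then $\underline{\mathrm{RD}}(\varepsilon)\le P(\varepsilon)+o(1)$. The number of locally stable equilibria tends to infinity in probability.*

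*(b) If (7) holds, then so does the hypothesis of (a), and $\underline{\mathrm{RD}}(\varepsilon)\ge P(\varepsilon)-4\varepsilon\delta sR\,\mathcal E-o(1)$.*

*(c) If $M/N\to0$, then $\underline{\mathrm{RD}}(\varepsilon)\ge P(\varepsilon)-o(1)$ for all $r,s$.*

The parabola $P$ exceeds $P(1)$ exactly on $(\sigma^2,1)$. Its maximizer and relative height are
$$\varepsilon^\circ=\frac{1+\sigma^2}{2},\qquad \frac{P(\varepsilon^\circ)}{P(1)}=\frac{(1+\sigma^2)^2}{4\sigma^2}.\tag{8}$$
Thus (8) gives the asymptotically best fixed rate and its exact gain in two cases. The first is when (7) holds at $\varepsilon^\circ$ with $\mathcal E=0$. The second is when (a) and (c) both apply.

Part (a) has two further consequences. The uniqueness conclusion of the earlier theorem cannot extend to any fixed intermediate rate in these populations. Also, $P(1-\delta)=V_\infty+\Lambda\delta-R^2\delta^2$, so the slope $\Lambda$ in Theorem 4.3 cannot be increased in general.

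### 4.3 High dimension and responsive creators

The gain requires a catalog that is large relative to the dimension. Keep the weights and radial laws of Theorem 4.5, and let $d$ vary with $M$ and $N$.

**Proposition 4.6** (The role of dimension)**.** *If $(\log N)/d\to\infty$, the lower bound in Theorem 4.5(b) still holds. If $\log(MN)/d\to0$, then $\underline{\mathrm{RD}}(\varepsilon)\le\varepsilon V+o(1)$ for every fixed $\varepsilon\in(0,1)$.*

For $M$ polynomial in $N$, the gain from Theorem 4.5(b) therefore disappears as $d$ passes the order of $\log N$.

The restriction on $s$ in Theorem 4.5(a) cannot be dropped either. The next result is deterministic and needs no condition on the size or shape of the catalog. Let
$$\varrho=\min_{\|e\|=1}\frac1M\sum_j|e^\top(a_j-\bar a)|.$$

**Proposition 4.7** (An unbounded relative gain)**.** *Let $\varepsilon\in(0,1)$, $V>0$, and $\omega_i=\omega$ for all $i$. Suppose $\|\bar a\|$, every $r_j$, and every $1-s_i$ are at most $\delta\varrho/80$. Then*
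$$\underline{\mathrm{RD}}(\varepsilon)\ge2^{-12}\varepsilon\delta^3\omega^2\varrho^4,\qquad\text{whereas}\qquad V\le4\max_i(1-s_i)^2.$$

## 5 Consequences for Synthetic Populations

The synthetic inputs of Anonymous (2026) have isotropic anchors with radii uniform on $[0,1]$, heterogeneous response fractions, and $\omega_i=0.6$. Here $V_\infty=\mathbb E(1-s)^2/3$, so $\Lambda\ge2V_\infty$. Theorem 4.3 gives a constant gain for large populations in each of the four response regimes.

With weights fixed at their regime medians, $P(\varepsilon)/P(1)=\varepsilon(4-3\varepsilon)$. Table 1 evaluates Theorem 4.5(a) and (b) with $a_{\min}=0$.

*Table 1: Asymptotic bounds on guaranteed diversity relative to uniform recommendation, for any relative growth of $M$ and $N$. The last column is rounded outward.*

| Regime $(r,s)$ | $\varepsilon$ | $B$ | $\varepsilon R$ | $\mathcal E$ | $\underline{\mathrm{RD}}/V$ |
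|---|---|---|---|---|---|
| Weak (0.15, 0.15) | 2/3 | 0.151 | 0.567 | 0.074 | [1.298, 1.334] |
| User (0.85, 0.05) | 2/3 | 0.050 | 0.633 | 0.398 | [1.277, 1.334] |
| Coupled (0.65, 0.65) | 0.95 | 0.284 | 0.333 | 0.050 | [1.039, 1.093] |

In the first two rows, every fixed rate farther than 0.14 from 2/3 is asymptotically worse than 2/3. If $M/N\to0$, the best rate is exactly 2/3 and the ratio is exactly 4/3 in all three regimes. The same holds in the weak regime for arbitrary $M/N$ if user anchors have norm at least 1/4, since then $\mathcal E=0$.

The earlier simulations peak at the grid value 0.65 in the weak and user regimes. They use only 80 creators in dimension 16, so this agreement is suggestive and our results do not certify those runs.

## 6 Conclusion

The advantage of intermediate exploration does not depend on a unique equilibrium or on a vanishing departure from uniform exposure. In large isotropic populations it has constant size and holds from every initial state. Under explicit conditions, the best rate depends only on the second moment of the creator anchors.

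The bounds of Theorem 4.5 leave a gap when $\mathcal E>0$ and $M/N$ does not vanish. The full curve for heterogeneous weights remains open, as does the question of time-varying rates raised by Anonymous (2026).

## References

Anonymous. Feature diversity is not monotone in content exploration: Evidence from co-adapting user–creator recommender systems. Under review at ICLR 2027, 2026.

Giulia De Pasquale, Sarah Dean, and Paolo Frasca. Recommender systems as control systems. arXiv:2605.01503, 2026.

Noah E. Friedkin and Eugene C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15(3–4):193–206, 1990.

Jiri Hron, Karl Krauth, Michael I. Jordan, Niki Kilbertus, and Sarah Dean. Modeling content creator incentives on algorithm-curated platforms. In *ICLR*, 2023.

Tao Lin, Kun Jin, Andrew Estornell, Xiaoying Zhang, Yiling Chen, and Yang Liu. User-creator feature polarization in recommender systems with dual influence. In *NeurIPS*, 2024.

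Wilbert Samuel Rossi, Jan Willem Polderman, and Paolo Frasca. The closed loop between opinion formation and personalized recommendations. *IEEE Transactions on Control of Network Systems*, 2022. arXiv:1809.04644.

Lukas Schüepp, Carmen Amo Alonso, Florian Dörfler, and Giulia De Pasquale. Socially-aware recommender systems mitigate opinion clusterization. arXiv:2601.02412, 2026.

Ian Tobasco, David Goluskin, and Charles R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. *Physics Letters A*, 2018. arXiv:1705.07096.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

A statement holds at *late times* if it holds for all sufficiently large $t$ on the trajectory considered.

### A.1 Creator displacements

Let $\pi_i$ be the fraction of users selecting creator $i$, and let $\bar u_i$ be their mean state, taken to be $\bar u$ when $\pi_i=0$. Then
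$$m_i=\bar u+\theta_i(\bar u_i-\bar u),\qquad \theta_i=\frac{\delta\pi_i}{\delta\pi_i+\varepsilon/N}.$$
As a function of $\pi_i$, $\theta_i$ is increasing and concave, and it equals $\delta$ at $1/N$. Therefore
$$\theta_i\le\Theta,\qquad \frac1N\sum_i\theta_i\le\delta,\qquad \frac\varepsilon N\theta_i=\delta\pi_i(1-\theta_i).\tag{9}$$
Define the displacement $y_i$ by
$$y_i(0)=0,\qquad y_i(t+1)=(1-\omega_i)y_i+\omega_ig_i,\qquad g_i=s_i\theta_i(\bar u_i-\bar u).\tag{10}$$
Since $\|g_i\|\le2\theta_i$, the mean $Y=N^{-1}\sum_i\|y_i\|$ obeys $Y(t+1)\le(1-\min_i\omega_i)Y+2\delta\max_i\omega_i$. Thus, at all times,
$$\|y_i\|\le2\Theta,\qquad \frac1N\sum_i\|y_i\|\le2\chi\delta.\tag{11}$$

### A.2 The general bound

We use $\|x_i\|,\|y_i\|,\|v_j\|\le2$ and $K\ge4$. Because $\sum_ix_i=0$, we may replace $s_i$ by $s_i-1/2$ in the sum defining $q$. With $V\le1$, this gives $\|q\|\le K/4$.

**Proof of Theorem 4.1.** Fix a trajectory and put $\zeta=K\delta\ge4\chi\delta$.

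*Step 1: everything except the displacements stays small.* Write $c_i=c_i^*+y_i+w_i$. By (1), (3), and (10),
$$w_i(t+1)=(1-\omega_i)w_i+\omega_is_i(\bar u-\bar u^*).$$
Let $e_u=\limsup\|\bar u-\bar u^*\|$ and $e_c=\limsup\|\bar c-\bar c^*\|$. Since $\|\mu_j-\bar c\|\le2\delta$,
$$\limsup\|u_j-u_j^*\|\le r_j(e_c+2\delta),\qquad \limsup\|w_i\|\le s_ie_u.$$
Averaging and using (11) gives $e_u\le\bar r(e_c+2\delta)$ and $e_c\le\bar se_u+2\chi\delta$. Hence $e_c+2\delta\le\zeta$. As $r_j,s_i<1$, at late times
$$\|u_j-u_j^*\|\le\zeta,\qquad\|w_i\|\le\zeta,\qquad\|\bar c-\bar c^*\|\le\zeta.\tag{12}$$

*Step 2: late selections are feasible.* Let $h=h_j$. For every $k$ we have $u_j^\top(c_h-c_k)\ge0$, so (12) gives
$$(u_j^*)^\top(x_h+y_h)\ge(u_j^*)^\top x_k-\|y_k\|-4\zeta.$$
Average over the $n$ creators defining $T_j(n)$. By (11), the result is at least
$$T_j(n)-2\chi\delta N/n-4\zeta\ \ge\ T_j(n)-5\zeta N/n.$$
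With (9) and (11), this shows that $(h,y_h,\theta_h)$ is feasible for $j$.

*Step 3: time averages.* Choose a sequence of horizons along which the average of RD tends to its lower limit. Pass to a subsequence along which the averages of the finitely many bounded sequences below also converge, and denote the limits by $\langle\cdot\rangle$.

The increments of $y_i$ and of $\|y_i\|^2$ average to zero. Convexity gives $\|y_i(t+1)\|^2-\|y_i\|^2\ge2\omega_iy_i^\top(g_i-y_i)$. Consequently,
$$\langle y_i\rangle=\langle g_i\rangle,\qquad \langle\|y_i\|^2\rangle\ge\langle y_i^\top g_i\rangle.\tag{13}$$
Averaging the other recursions gives $\langle w_i\rangle=s_i\langle\bar u-\bar u^*\rangle$ and
$$\langle\bar u-\bar u^*\rangle=\bar r\langle\bar c-\bar c^*\rangle+\delta\langle F\rangle,\qquad \langle\bar c-\bar c^*\rangle=\bar s\langle\bar u-\bar u^*\rangle+\langle\bar g\rangle,$$
where $F=M^{-1}\sum_jr_j(c_{h_j}-\bar c)$. Solving these equations yields
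$$\frac2N\sum_ix_i^\top\langle w_i\rangle=q^\top\langle\bar r\bar g+\delta F\rangle.\tag{14}$$

Now $V_{\rm all}=N^{-1}\sum_i\|x_i+y_i+w_i\|^2-\|\bar c-\bar c^*\|^2$. By (11) and (12), at late times
$$V_{\rm all}\ge V+\frac1N\sum_i\big(2x_i^\top y_i+\|y_i\|^2+2x_i^\top w_i\big)-2\zeta^2.$$
Using (13) and (14),
$$\langle V_{\rm all}\rangle\ge V+\Big\langle\frac1N\sum_i(2x_i+y_i+\bar rq)^\top g_i\Big\rangle+\delta q^\top\langle F\rangle-2\zeta^2.$$
By (9), $\frac\varepsilon Ng_i=\frac\delta Ms_i(1-\theta_i)\sum_{j:h_j=i}(u_j-\bar u)$. Substituting into (2) gives
$$\langle\mathrm{RD}\rangle\ge V+\delta\Big\langle\frac1M\sum_j\Psi_j\Big\rangle-2\zeta^2,\tag{15}$$
where, with $h=h_j$,
$$\Psi_j=\varepsilon\|c_h-\bar c\|^2-V+\varepsilon r_jq^\top(c_h-\bar c)+s_h(1-\theta_h)(2x_h+y_h+\bar rq)^\top(u_j-\bar u).$$

*Step 4: comparison with (4).* By (12), $c_h-\bar c$ is within $2\zeta$ of $x_h+y_h$, and $u_j-\bar u$ is within $2\zeta$ of $v_j$. The three nonconstant terms of $\Psi_j$ therefore fall below those of $\Phi_{jh}(y_h,\theta_h)$ by at most
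$$4\delta+12\zeta,\qquad \tfrac K4(2\delta+2\zeta),\qquad 2\zeta\big(6+\tfrac K4\big),$$
respectively. Their sum is at most $25\zeta+\frac98K\zeta\le8K\zeta$. By Step 2, $M^{-1}\sum_j\Psi_j\ge\Gamma(\delta)-8K\zeta$ at late times. Inserting this in (15) proves (5). □

**Proof of Corollary 4.2.** At $\delta=0$, the feasible triples are $(i,0,0)$ with $i$ a best creator for $j$ at the uniform equilibrium. For $\delta>0$, taking $n=1$ shows that feasibility implies $(u_j^*)^\top x_i\ge T_j(1)-6KN\delta$. So, outside a fraction $\beta(6KN\delta)$ of users, only best creators are feasible.

From (4), for feasible $(i,y,\theta)$ and any $k$,
$$\Phi_{ji}(y,\theta)\ge\Phi_{ji}(0,0)-(20+K)\Theta,\qquad |\Phi_{ji}(0,0)-\Phi_{jk}(0,0)|\le20+\tfrac32K.$$
Hence $\Gamma(\delta)\ge\Gamma(0)-6KN\delta-7K\beta(6KN\delta)$, and (5) gives the first claim. There are finitely many scores, so $\beta$ vanishes near zero.

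If each user $j$ has a unique best creator $i(j)$, equations (10) and (29)–(31) of Anonymous (2026) give the left derivative of equilibrium RD. In our notation it is
$$V-\frac1M\sum_j\Big[\|x_{i(j)}\|^2+r_jq^\top x_{i(j)}+s_{i(j)}(2x_{i(j)}+\bar rq)^\top v_j\Big]=-\Gamma(0).\qquad\square$$

**Proof of Theorem 4.3.** All statements hold with probability tending to one. Since $\bar r\bar s\to\mathbb Er\,\mathbb Es<1$, we have $K\le K_0$ for a constant $K_0$. Averaging (3) and applying the law of large numbers gives $\bar u^*,\bar c^*\to0$. Write $\alpha_j=(1-r_j)a_j$. Uniformly over agents,
$$x_i=(1-s_i)b_i+o(1),\qquad u_j^*=\alpha_j+o(1),\qquad v_j=\alpha_j+o(1).$$
It follows that $V\to V_\infty$. Also $q\to0$, because $\mathbb E[s(1-s)b]=0$.

Fix $\tau>0$ and cover $\mathcal S$ by finitely many open balls of radius $\tau$ centered in $\mathcal S$. For some $p>0$, each ball contains at least $n=\lceil pN\rceil$ of the points $(1-s_i)b_i$. Thus $T_j(n)\ge H(\alpha_j)-2\tau-o(1)$ for all $j$.

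Take $\delta_0\le p\tau/(5K_0)$. Every triple feasible for $j$ at $\delta_0$ then satisfies
$$\alpha_j^\top(x_i+y)\ge H(\alpha_j)-4\tau.$$
Symmetry of $\mathcal S$ gives $\alpha_j^\top x_i\ge-H(\alpha_j)-o(1)$. Adding the two inequalities bounds the last term of (4) below by $-4\tau-o(1)$. Cauchy–Schwarz bounds the first term, and we obtain
$$\Gamma(\delta_0)\ge\mathbb E\Big[\Big(H(a/\|a\|)-\frac{4\tau}{(1-r)\|a\|}\Big)_+^2\Big]-V_\infty-4\tau-o(1).$$
By monotone convergence, the deterministic part tends to $\Lambda$ as $\tau\downarrow0$. Choose $\tau$ so that it exceeds $(\Lambda+\Lambda')/2$. Then decrease $\delta_0$ until $10K_0^2\delta_0\le(\Lambda-\Lambda')/2$. Since $\Gamma$ is nonincreasing, (5) gives the claim for all $\delta\le\delta_0$ at once. □

### A.3 The lower bound far from uniform exposure

**Lemma A.1** (Nonzero user vectors)**.** *If the anchors are generic, then on every trajectory all $u_j(t)$ are nonzero at late times.*

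*Proof.* Let $\mathbb F$ be the field in the definition of genericity. Each $u_j(t)$ is a convex combination of the initial vectors and the anchors, with coefficient vectors $k,k'\in\mathbb F^{M+N}$, respectively. Induction gives $\|k\|_1\le(1-\underline\alpha)^t$.

The pairs $(k,k')$ whose combination is zero form an $\mathbb F$-linear space. By genericity, projection onto $k$ is injective on this space. Hence $k'=Lk$ on it, for a matrix $L$ independent of $t$. For small $\|k\|_1$, this is incompatible with $\|k\|_1+\|k'\|_1=1$. □

With common weights, define $f(0)=0$ and $f(t+1)=(1-\omega)f+\omega s\bar u$. Then
$$c_i(t)-\big(Rb_i+f(t)+y_i(t)\big)\to0.\tag{16}$$
Let $\vartheta_i(t)=\sum_{k<t}\omega(1-\omega)^{t-1-k}\theta_i(k)$. By (9), $\vartheta_i\le1$ and $N^{-1}\sum_i\vartheta_i\le\delta$.

Unrolling (10) expresses $y_i(t)$ as a nonnegative combination of the vectors $u_j(k)-\bar u(k)$ with $h_j(k)=i$, with total weight $s\vartheta_i(t)$. The weight of any fixed initial period tends to zero. Thus, for any concave, positively homogeneous $\psi$ and any $z\ge0$,
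$$\psi(u_j-\bar u)\ge-z\ \text{ at all late selections of }i\quad\Longrightarrow\quad\liminf_t\big[\psi(y_i)+sz\vartheta_i\big]\ge0.\tag{17}$$

**Proof of Theorem 4.4.** Constants in $O(\tau)$ depend only on $r,s,\varepsilon$. Inequalities involving states hold at late times, with vanishing terms absorbed into $O(\tau)$.

*Step 1: size bounds.* Let
$$D_0=\limsup_t\max_j\|u_j-\bar u\|,\qquad A_0=\limsup_t\max_j\|u_j-(1-r)a_j\|.$$
The upper limits of $\|y_i\|$, $\|\bar y\|$, and $\|f\|$ are at most $sD_0$, $\delta sD_0$, and $s(A_0+\tau)$. Also $\|\mu_j-\bar\mu\|$ is at most $\delta$ times the diameter of the catalog. The user update and (16) therefore give
$$
\begin{aligned}
D_0&\le(1-r)(1+\tau)+2r\delta(R+sD_0),\\
A_0&\le r\big[s(A_0+\tau)+\varepsilon(\tau+\delta sD_0)+\delta(R+sD_0)\big].
\end{aligned}
$$
So $D_0\le D+O(\tau)$ and $A_0\le A+O(\tau)$. Up to errors $O(\tau)$,
$$\|y_i\|\le sD,\qquad\|\bar u\|\le A,\qquad\ell\le\|u_j\|\le D+A.\tag{18}$$

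*Step 2: the catalog keeps its reach.* Define
$$\rho=\liminf_t\ \min_{\|e\|=1}\ \max_ie^\top(c_i-f).$$
For each unit vector $e$, choose an anchor within $\tau$ of it. Then (16) gives
$$\rho\ge R+\liminf_t\min_ib_i^\top y_i-O(\tau).\tag{19}$$
If $j$ selects $i$, then $u_j^\top(c_i-f)\ge(\rho-\tau)\|u_j\|$. Hence
$$R\,b_i^\top u_j\ge(\rho-sD)\|u_j\|-O(\tau).\tag{20}$$
Put $X=(sD-\rho)_+$. By (18) and (20), $b_i^\top(u_j-\bar u)\ge-X(D+A)/R-A-O(\tau)$. Apply (17) with $\psi(y)=b_i^\top y$, and then use (19) and $B\le\varepsilon R$:
$$\rho\ge R-sA-\varepsilon X-O(\tau).$$
It follows that $sD-\rho\le B-R+\varepsilon X+O(\tau)\le\varepsilon X+O(\tau)$, so $X=O(\tau)$. Thus $\rho\ge R-sA-O(\tau)$, and (20) improves to
$$b_i^\top u_j\ge(1-B/R)\|u_j\|-O(\tau).\tag{21}$$

*Step 3: displacements point outward, up to $\mathcal E$.* Take $\psi_i(y)=b_i^\top y-\delta\|y\|$. When $j$ selects $i$, (7), (18), and (21) give
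$$\psi_i(u_j-\bar u)\ge(\varepsilon-B/R)\|u_j\|-(1+\delta)A-O(\tau)\ge-\mathcal E-O(\tau).$$
By (17), $b_i^\top y_i-\delta\|y_i\|\ge-s\mathcal E\vartheta_i-O(\tau)$. Using this in (19), and also averaging it over $i$, we obtain
$$\rho\ge R-s\mathcal E-O(\tau),\qquad\frac1N\sum_ib_i^\top y_i-\delta\|\bar y\|\ge-\delta s\mathcal E-O(\tau).\tag{22}$$

*Step 4: diversity.* We have $V=R^2N^{-1}\sum_i\|b_i-\bar b\|^2$. Expanding the variance using (16) gives
$$V_{\rm all}\ge V+\frac{2R}N\sum_ib_i^\top y_i-O(\tau).$$
By Lemma A.1, we may project $c_{h_j}-\bar c$ onto $u_j/\|u_j\|$. Since $\bar c=f+\bar y+O(\tau)$,
$$\|c_{h_j}-\bar c\|\ge\rho-\|\bar y\|-O(\tau).$$
The inequality $z^2\ge2Rz-R^2$ and (22) now give $V_{\rm top}\ge R^2-2Rs\mathcal E-2R\|\bar y\|-O(\tau)$. By (2),
$$\mathrm{RD}\ge\varepsilon V+\varepsilon\delta R^2+2\varepsilon R\Big[\frac1N\sum_ib_i^\top y_i-\delta\|\bar y\|-\delta s\mathcal E\Big]-O(\tau).$$
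The second inequality of (22) completes the proof. □

### A.4 Matching equilibria and dimension

**Proof of Theorem 4.5.** *(a)* We construct an equilibrium in which a fixed number of creators receive all exploitation.

Take $R'\in(R,1)$ and $\tau>0$ with $R'(1-\tau^2/2)\ge R$. Let $\{e_k\}$ be a finite $\tau$-net of the unit sphere that is closed under negation. Place user $j$ in group $k$ when $e_k$ maximizes $a_j^\top e_k$. Each group has positive probability, and its conditional mean anchor $a^{(k)}$ is within $\tau$ of $(\mathbb E\|a\|)e_k$. Define $b^{(k)}$ by
$$Rb^{(k)}=R'e_k-s\big[(1-r)a^{(k)}+r\delta R'e_k\big].\tag{23}$$
As $R'\downarrow R$ and $\tau\downarrow0$, we have $b^{(k)}-(1-z)e_k\to0$ uniformly in $k$, where
$$z=s(1-r)\mathbb E\|a\|/R+rs\delta.$$
The hypothesis gives $0<z<2$. Fix $R'$ close enough to $R$, and $\tau$ small enough, that every $b^{(k)}$ lies in $\mathbb B$. By full support, there are distinct creators $i_k$ with $b_{i_k}=b^{(k)}+o(1)$.

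Assign group $k$ to $i_k$, and consider the state
$$\tilde c_{i_k}=R'e_k,\qquad\tilde c_i=Rb_i\ \text{ for all other }i,\qquad\tilde u_j=(1-r)a_j+r\delta R'e_k\ \text{ for }j\text{ in group }k.$$
Both population means are $o(1)$ by symmetry. Each group contains a positive fraction of users, so $\theta_{i_k}\to1$. By (23), the update with this assignment moves every agent by $o(1)$, uniformly. By contraction, its fixed point is within $o(1)$ of the displayed state.

At that state, a user in group $k$ prefers $i_k$ to another $i_l$ by at least $r\delta R'^2(1-e_k^\top e_l)>0$. The user's score for $i_k$ is at least $(1-r)R\|a_j\|+r\delta R'^2$. Their score for any unassigned creator is at most $(1-r)R\|a_j\|+r\delta RR'$. All margins are thus bounded below by a positive constant.

With probability tending to one, the fixed point is therefore a locally stable equilibrium. Its RD is $\varepsilon R^2\sigma^2+\varepsilon\delta R'^2+o(1)$. Letting $R'\downarrow R$ proves the bound. Any finite set of distinct values of $R'$ close to $R$ gives distinct equilibria.

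*(b)* Condition (7) gives $s(1-r)\le sD\le B\le R$, which implies the hypothesis of (a). For each fixed $\tau$, the hypotheses of Theorem 4.4 hold with probability tending to one. Let $\tau\downarrow0$.

*(c)* At most $M$ creators have $\theta_i>0$ in any round. Hence $N^{-1}\sum_i\|y_i\|\le2M/N$ at all times. By (16), at late times $V_{\rm all}=V+o(1)$ and $\bar c=f+o(1)$, with errors independent of the initial state.

Fix $\tau$. By compactness and full support, there is $p>0$ such that, with probability tending to one, every unit vector is within $\tau$ of at least $pN$ creator anchors. At any time, one of these creators has $\|y_i\|\le2M/(pN)$. Apply this to $u_j/\|u_j\|$, which is defined at late times by Lemma A.1. Since $h_j$ scores at least as highly as that creator, $\|c_{h_j}-\bar c\|\ge R-\tau-o(1)$. Now use (2) and let $\tau\downarrow0$. □

**Proof of Proposition 4.6.** We use two standard facts (Vershynin, 2018, Chapters 3 and 4). The unit sphere has a $\tau$-net of size at most $(1+2/\tau)^d$. For a uniform unit vector $e$ and any $x\in\mathbb B$, we have $\Pr(|e^\top x|>\tau)\le2\exp(-c_0d\tau^2)$ for an absolute constant $c_0>0$. In every dimension, second moments give $\bar a,\bar b\to0$ and $V\to R^2\sigma^2$.

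Suppose $(\log N)/d\to\infty$, and fix $\tau\le1$. Cover the sphere by at most $(7/\tau)^d$ caps of radius $\tau/3$. These caps have equal measure, which is therefore at least $(\tau/7)^d$. Let $p=\Pr(\|b\|>1-\tau/3)>0$. The probability that some cap contains the direction of no creator anchor with norm above $1-\tau/3$ is at most
$$(7/\tau)^d\exp\big(-Np(\tau/7)^d\big)\to0.$$
Outside this event, every unit vector is within $\tau$ of a creator anchor. Theorem 4.4 applies, and its constant does not depend on $d$.

Suppose instead that $\log(MN)/d\to0$. A union bound shows that all inner products between distinct anchors are $o(1)$. Fix $\tau\in(0,1)$. With probability tending to one, some creator $i$ has $\tau/2\le\|b_i\|\le\tau$. Assign every user to it. Every audience mean then equals $\bar u$, and the fixed point satisfies
$$c_k=Rb_k+s\bar u,\qquad u_j=\bar u+(1-r)(a_j-\bar a),\qquad\bar u=\frac{r\delta R}{1-rs}b_i+o(1).$$
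For all $j$ and all $k\ne i$,
$$u_j^\top(c_i-c_k)=\frac{r\delta R^2}{1-rs}\|b_i\|^2+o(1)>0.$$
The fixed point is thus an equilibrium, with $\mathrm{RD}\le\varepsilon V+\tau^2+o(1)$. Let $\tau\downarrow0$. □

### A.5 Responsive creators

**Proof of Proposition 4.7.** By (3), $\|c_i^*-\bar u^*\|\le2(1-s_i)$, which gives the bound on $V$.

Put $\tau=\delta\varrho/80$ and $\alpha_j=a_j-\bar a$. The hypotheses force $\tau>0$, and at late times $\|u_j-\alpha_j\|\le4\tau$. Let $\Delta$ be the diameter of the catalog, and let $\bar\alpha_i$ be the mean of $\alpha_j$ over the users selecting $i$. Define
$$W=\frac1M\sum_j\max_i\alpha_j^\top c_i,\qquad L=\frac1M\sum_j\alpha_j^\top c_{h_j},\qquad J=\sum_i\pi_i\|\bar\alpha_i\|.$$
Restrict the maximum to two creators at distance $\Delta$. Since $\sum_j\alpha_j=0$, this gives $W\ge\varrho\Delta/2$. Optimality of $h_j$ for $u_j$ gives $L\ge W-4\tau\Delta\ge W/2$. Also $L=\sum_i\pi_i\bar\alpha_i^\top(c_i-c_1)\le J\Delta$. Hence $J\ge\varrho/4$ at any late time with $\Delta>0$.

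At late times, $c_i(t+1)$ is within $10\omega\tau$ of $(1-\omega)c_i+\omega(\bar u+\theta_i\bar\alpha_i)$. The numbers $\delta\pi_i+\varepsilon/N$ sum to one, so Cauchy–Schwarz gives
$$\sum_i\pi_i\theta_i\|\bar\alpha_i\|^2=\delta\sum_i\frac{(\pi_i\|\bar\alpha_i\|)^2}{\delta\pi_i+\varepsilon/N}\ge\delta J^2.$$
Bound $W(t+1)$ below by keeping the selections of time $t$. If $\Delta(t)>0$, then
$$W(t+1)\ge(1-\omega)L+\omega J(\delta J-10\tau)\ge\omega\delta\varrho^2/32.$$
In particular $\Delta(t+1)>0$, so this bound persists.

Some late time has $\Delta>0$. Otherwise all users would select creator 1 at all late times, with $\mu_j=\bar c$ and $m_i=\bar u$. The trajectory would then converge to (3), contradicting $V>0$.

Finally, $M^{-1}\sum_j\|\alpha_j\|^2\le1$ and $L=M^{-1}\sum_j\alpha_j^\top(c_{h_j}-\bar c)$. So at late times $\sqrt{V_{\rm top}}\ge L\ge\omega\delta\varrho^2/64$, and (2) proves the claim. □
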